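\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\wa}{\texttt{WA}}
\newcommand{\was}{\texttt{WA-Split}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{#1}}\par\nopagebreak\smallskip\noindent}

\title{Maximizing Gaussian Information Gain under Matroid Constraints\\ via Second-Order Rounding}
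\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to choose a set $S$ of experiments, independent in a given matroid, that maximizes the Gaussian information gain $\log\det(I+K_S)$. This is Bayesian D-optimal design with quota, scheduling or assignment constraints. Submodularity gives the approximation ratio $1-1/e\approx0.632$. We give a randomized polynomial-time algorithm with ratio $0.74$ for \emph{every} matroid. For matroids representable over the reals, which include partition, laminar, transversal and graphic matroids, its ratio is $\rho_1-\varepsilon$ for any fixed $\varepsilon>0$, where
\[
\rho_1=\inf_{0<\tau<1}\frac{-2\log(1-\tau)-\tau}{\log\big(1+\tau/(1-\tau)^2\big)}\approx0.786 .
\]
The ratio $\rho_1+\varepsilon$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, so this determines the approximation threshold for these matroids. The algorithm needs only an independence oracle and makes no assumption on the kernel or the noise level. It moves a fractional design along directions in which an entropy potential does not curve downwards, until the matroid has broken into pieces of constant size. These pieces are then rounded jointly by a Markov chain.
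\end{abstract}

\section{Introduction}

Information gain has been a standard criterion for choosing experiments since Lindley \cite{lindley}. In Gaussian models it is a log-determinant, and it underlies Bayesian D-optimal design \cite{cv}, sensor placement \cite{kg} and Gaussian process optimization \cite{srinivas}. The admissible sets of experiments often form a matroid. For example, there may be a quota for each group of subjects, or one active sensor per time slot, or a pool of experiments to be divided among several learners.

The usual guarantee uses only that information gain is monotone and submodular. This gives the ratio $1-1/e$, by the greedy algorithm under a cardinality constraint \cite{nwf} and by continuous greedy under a matroid constraint \cite{ccpv}. The ratio is optimal for submodular functions in general \cite{feige}. In the hard instances, however, one element covers many items at once, whereas one experiment measures a single direction. For the log-determinant, Ohsaka \cite{ohsaka} proved hardness of approximation within the factor $1+10^{-10^{13}}$, which leaves almost the whole range open.

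We consider $n$ candidate experiments with an arbitrary positive semidefinite kernel $K$, and ask:
\begin{center}
\emph{Can the ratio $1-1/e$ be beaten for information gain under a matroid constraint?\\
What is the best ratio that can be achieved in polynomial time?}
\end{center}
Two natural approaches fall short. The first is to round through the multilinear extension. Suppose that each of $k$ groups offers one very precise experiment for each of $k$ orthogonal directions. The uniform fractional design is an average of optimal solutions, yet rounding the groups independently misses about a $1/e$ fraction of the directions. The second approach is to use algorithms for determinant maximization \cite{sv,e2d}. These lose an additive constant per dimension in the logarithm. At constant signal-to-noise ratio, that can exceed the whole optimum.

\textbf{Current work}: We present the Walk and Absorb (\wa) algorithm. It starts from a fractional design in the base polytope. The smallest face that contains the design splits the experiments into blocks, and the algorithm alternates two operations. (a) \emph{Walk:} while all blocks are large, the face has high dimension, and it contains a direction along which a suitable potential does not decrease. (b) \emph{Absorb:} once a block is small, its fractional weights are replaced by a random base, which is averaged out inside the determinant. An absorbed block no longer constrains the walk. At the end, all absorbed blocks are sampled together.

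\textbf{Contributions}:
\begin{itemize}
\item For every matroid we obtain the ratio $0.74$ in randomized polynomial time (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The best earlier guarantee that we know of, even for partition matroids, is $1-1/e$.
\item For every real-representable matroid the same algorithm has ratio $\rho_1-\varepsilon$. It does not need to be given a representation.
\item We complement this with hardness at $\rho_1+\varepsilon$, which holds already for uniform matroids (Theorem~\ref{thm:hard}). In the worst case, therefore, a real-representable matroid constraint costs nothing beyond a cardinality constraint.
\end{itemize}
The proofs have to deal with three difficulties.

(a) \emph{Rounding with the sharp constant.} Our potential need not be convex along the exchange directions of pipage rounding. We bound the number of its directions of negative curvature by a trace (Lemma~\ref{lem:count}). When blocks have more than $q$ elements, this costs only a factor $1+1/q$.

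(b) \emph{Computing with absorbed blocks.} After absorption the potential is a sum of exponentially many determinants. For kernels of bounded norm we show that the associated polynomial has no zeros in a sector, which yields a rapidly mixing Markov chain (Lemma~\ref{lem:sample}).

(c) \emph{Unbounded signal-to-noise ratio.} We split a general instance into a bounded kernel and a few very informative experiments, and round the two parts separately (Lemma~\ref{lem:split}).

\noindent\textbf{Organization of the paper.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} states the problem and the results that we quote. Section~\ref{sec:wa} treats bounded kernels and gives the hardness result. Section~\ref{sec:split} removes the bound on the kernel. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\paragraph{Submodular Maximization.} The guarantees of \cite{nwf,ccpv} apply because information gain is submodular \cite{kg}. Sviridenko, Vondr\'ak and Ward \cite{svw} obtain $1-c/e-\varepsilon$ for functions of curvature $c$. The curvature of information gain can be arbitrarily close to one, so this does not improve the worst case.

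\paragraph{Bayesian Experimental Design.} Derezi\'nski, Liang and Mahoney \cite{dlm} round a continuous design by sampling sets in proportion to a regularized determinant. Their guarantees require a budget that exceeds an effective dimension. Li et al.\ \cite{ddf} give additive guarantees for D-optimal design with an existing information matrix. Both papers treat cardinality constraints. Our last step also samples in proportion to a determinant.

\paragraph{Determinant Maximization.} Nikolov \cite{nikolov} gave an $e^{k+o(k)}$-approximation for choosing $k$ vectors. Saddle-point relaxations for partition and matroid constraints were developed in \cite{ns,ao,aov}, and our relaxation belongs to this family. Madan et al.\ \cite{mnst} showed the value of sparse fractional solutions. Recent papers give single-exponential algorithms for partition matroids \cite{sv}, study iterative rounding \cite{iter}, and obtain the factor $e^{2d}$ for general matroids in dimension $d$ \cite{e2d}. Our Lemma~\ref{lem:coarse} is a guarantee of this single-exponential type. We prove it because we need a version that charges for each selected element. Finding a direction by counting dimensions is a standard device in iterative rounding, going back at least to Beck and Fiala \cite{bf}.

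\paragraph{Stable Polynomials and Sampling.} Absorption rests on an inequality of Anari and Oveis Gharan \cite{ao}, which extends the capacity method of Gurvits \cite{gurvits}. Straszak and Vishnoi \cite{bethe} relate such inequalities to the Bethe approximation. Our sampler is that of Alimohammadi, Anari, Shiragur and Vuong \cite{aasv}. The numerator in $\rho_1$ is the information gain per vector of a random square design, computed by Verd\'u and Shamai \cite{vs}.

\paragraph{Hardness of Approximation.} Reductions from Label Cover to determinant problems appear in \cite{cm,ohsaka}. Ours follows the outline of Feige's reduction \cite{feige}, with random orthonormal bases in place of partition systems.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

A parameter $\theta\in\R^d$ has a Gaussian prior with precision matrix $V_0\succ0$, which may include data collected earlier. Experiment $i\in[n]$ returns $\langle a_i,\theta\rangle$ plus independent standard Gaussian noise. Put $K_{ij}=a_i^\top V_0^{-1}a_j$. After a change of coordinates $V_0=I$, and twice the information gain of a set $S$ is
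\[
f(S)=f_K(S)=\log\det\Big(I+\sum_{i\in S}a_ia_i^\top\Big)=\log\det(I+K_S).
\]
Let $\OPT$ be the maximum of $f$ over the independent sets of a loopless matroid $\M$. The input consists of the rational matrix $K$ and an independence oracle.

A real polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. Our results are parametrized by an integer $q$, and we put $\kappa=1+1/q$.

\begin{assumption}\label{ass:q}
For every minor of $\M$ with at most $q$ elements, there is a stable polynomial $\sum_Bc_Bz^B$, summed over the bases $B$ of that minor, with all $c_B>0$.
\end{assumption}

\emph{Every} matroid satisfies this with $q=6$, because all matroids with at most six elements have the half-plane property \cite{cosw}. A real-representable matroid satisfies it for every $q$: if a matrix $U$ of full row rank represents the minor, take $\det(U\diag(z)U^\top)$. For fixed $q$, the polynomials can be stored in a table of constant size.

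Fix an accuracy $\eta\in(0,1/2]$. If all $K_{ii}\le\eta/n$, then $(1-\eta)\operatorname{tr}K_S\le f(S)\le\operatorname{tr}K_S$, and a base of maximum trace is good enough. Otherwise $\OPT\ge\eta/(2n)$, and adding $(\eta/n)^2I$ to $K$ changes $f$ by at most $2\eta\,\OPT$. We may therefore assume that $K\succeq I/\poly$ and $\OPT\ge1/\poly$.

\medskip\noindent\textbf{Notation:} We write $\poly$ for a polynomial in the input length, which may depend on $\eta$ and $q$. An error is \emph{negligible} if it can be made smaller than any prescribed $1/\poly$ at polynomial cost. We put $z^T=\prod_{i\in T}z_i$ and $|\mu|=\sum_i\mu_i$, and $\circ$ is the entrywise product. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order. $H$ is the binary entropy function, and $P(\M)$ is the independent set polytope. For $0\le\tau\le1/\kappa$ and $\lambda>0$, define
\begin{gather*}
\psi_\kappa(\tau)=\tau+\frac{1-\kappa\tau}{\kappa}\log(1-\kappa\tau)=\sum_{j\ge1}\frac{\kappa^j\tau^{j+1}}{j(j+1)},\\
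J_\kappa(\lambda)=\max_{0\le\tau\le1/\kappa}\big\{\tau\log\lambda+H(\tau)-\psi_\kappa(\tau)\big\},
\qquad
\rho_\kappa=\inf_{\lambda>0}\frac{J_\kappa(\lambda)}{\log(1+\lambda)} .
\end{gather*}

\noindent\textbf{Polynomial Background:} For a multiaffine polynomial $Z(w)=\sum_TZ_Tw^T$ with nonnegative coefficients, put
\begin{equation}\label{eq:h}
h_Z(\mu)=\inf_u\big\{\log Z(e^u)-\langle\mu,u\rangle\big\}=\max_p\big\{\E_{T\sim p}\log Z_T+\mathrm{Ent}(p)\big\}.
\end{equation}
The maximum is over laws $p$ of a random set with marginals $\mu$, and $\mathrm{Ent}$ is Shannon entropy. The equality is maximum entropy duality. If all $Z_T>0$ and $0<\mu_i<1$, the maximizer is the \emph{Gibbs law} $p(T)\propto Z_Te^{\langle u,1_T\rangle}$ at the minimizing $u$. We write $h_K$ when $Z(w)=\det(I+K\diag(w))$, whose coefficients are $Z_T=\det K_T$. We use the following known facts.
\begin{itemize}
\item[(F1)] \cite{wagner,aov} The polynomial $\det(I+K\diag(w))$ is stable. Products, positive rescalings, real shifts and real specializations of variables preserve stability or give zero. So does $Z\mapsto Q(\partial)Z$ for stable $Q$. A stable polynomial with nonnegative coefficients is log-concave on the positive orthant.
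\item[(F2)] \cite{ao} If $Z$ and $Q$ are multiaffine and stable with nonnegative coefficients, then for every $\mu\in[0,1]^n$,
\[\log\sum_TZ_TQ_T\ \ge\ h_Z(\mu)+h_Q(\mu)-\sum_iH(\mu_i).\]
\item[(F3)] \cite{asano,hinkkanen} If $\sum_Ta_Tz^T$ and $\sum_Tb_Tz^T$ have no zeros in the open unit polydisc, then neither does $\sum_Ta_Tb_Tz^T$.
\item[(F4)] \cite{aasv} Fix $\vartheta>0$. Suppose that the generating polynomial of a law on $k$-subsets of $[n]$ has no zero with all $|\arg z_i|<\vartheta$. Then the walk that deletes a suitable constant number of random elements and resamples them has relaxation time $k^{O(1)}$. The constants depend only on $\vartheta$.
\end{itemize}

\noindent\textbf{Matroid Background} \cite{schrijver}\textbf{:} Let $x\in P(\M)$. A maximal chain of tight sets determines disjoint \emph{blocks} of fractional coordinates, each of size at least two. The directions of the smallest face containing $x$ are the vectors that are supported on fractional coordinates and sum to zero on each block. If $x$ is in the base polytope, the blocks cover all fractional coordinates. The face is then a product of base polytopes of minors, one for each block, and $x$ is in its relative interior. The blocks, and the longest feasible step in a given direction, can be computed in polynomial time.

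\section{Walk and Absorb (\wa)}\label{sec:wa}

\noindent\textbf{Fractional design:} Besides the design weights $x$, we choose \emph{leverages} $\mu\le x$. Define
\[
\Phi(x,\mu)=\inf_u\Big\{\log\det\Big(I+\sum_ix_ie^{u_i}a_ia_i^\top\Big)-\langle\mu,u\rangle\Big\}=h_K(\mu)+\sum_i\mu_i\log x_i .
\]
At the minimizing $u$, the number $\mu_i$ is the ridge leverage score of experiment $i$ in the reweighted design, and $|\mu|$ is the effective dimension of that design. We solve
\begin{equation}\label{eq:relax}
\max\Big\{\Phi(x,\mu)-\sum_ix_i\psi_\kappa(\mu_i/x_i)-3\eta|\mu|\ :\ x\text{ in the base polytope},\ \ 0\le\mu\le\tfrac{1-\eta}{\kappa}\,x\Big\}.
\end{equation}
The function $\Phi$ is an infimum of concave functions, and $x\psi_\kappa(\mu/x)$ is jointly convex. Hence \eqref{eq:relax} is a concave program, which the ellipsoid method solves up to a negligible error.

\begin{lemma}\label{lem:relax}
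The value of \eqref{eq:relax} is at least $(\rho_\kappa-4\eta)\OPT$.
\end{lemma}

\noindent\textbf{State and potential:} A \emph{state} consists of a point $x\in P(\M)$, ratios $t\in[0,1-\eta]^n$, a set of \emph{absorbed} elements, and the law $\nu$ of a random subset $B$ of the absorbed elements. The leverages are $\mu=t\circ x$, so they move with $x$. An element with $t_i=0$ is \emph{idle}. We replace its vector by zero, which can only decrease $f$. An unabsorbed element with $\mu_i>0$ is \emph{live}. The polynomial of the state is
\[
Z(w)=\E_{B\sim\nu}\det\Big(I+\sum_{i\in B}a_ia_i^\top+\sum_{i\text{ live}}w_ia_ia_i^\top\Big).
\]
A \emph{penalty} is a continuous function $g$ with $g(0)=0$ such that, on $(0,\max_it_i]$, we have $g''(s)>1/s$ and both $g''(s)$ and $g'''(s)$ are $O(s^{-2})$. The potential is
\[
G_g=h_Z(\mu)+\sum_{i\text{ live}}\big(g(\mu_i)-x_ig(t_i)\big),
\]
where $h_Z$ is evaluated on the live coordinates. By convexity, every term of the sum is nonpositive. For the same reason, adding to $g$ a convex function that vanishes at zero can only decrease $G_g$. Our main penalty is
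\[
g_\kappa(s)=s\log s-s+\psi_\kappa(s),\qquad g_\kappa''(s)=\frac1s+\frac{\kappa}{1-\kappa s}.
\]
If nothing has been absorbed, then $\psi_\kappa\ge0$ gives
\begin{equation}\label{eq:start}
G_{g_\kappa}\ \ge\ \Phi(x,\mu)-\sum_ix_i\psi_\kappa(t_i).
\end{equation}

\noindent\textbf{Clean-up:} An element with $x_i\in\{0,1\}$ is absorbed at once, and it belongs to $B$ exactly when $x_i=1$. A live element whose leverage is below a negligible threshold $\zeta$ is made idle. We do this at the start and after every step.

\medskip\noindent\textbf{Walking:} Let $C$ be the covariance matrix of $1_T$ under the Gibbs law of $h_Z(\mu)$.

\begin{definition}\label{def:good}
A unit direction $\delta$ of the current face, supported on unabsorbed elements, is \emph{good} if there is a vector $y$, indexed by the live elements, such that $\|y\|\le\poly$,
\[
Cy=t\circ\delta\ \text{ on the live elements},\qquad\text{and}\qquad y^\top Cy\le\sum_{i\text{ live}}g''(\mu_i)\,t_i^2\delta_i^2 .
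\]
\end{definition}
In a good direction, the convexity of the penalty makes up for the concavity of $h_Z$. A \emph{walk step} moves $x$ a short distance along $\delta$ or $-\delta$. Appendix~\ref{app:walk} specifies the sign and the length.

\medskip\noindent\textbf{Absorbing a block:} Let $x$ be in the base polytope, and let $A$ be a block with at most $q$ elements. Take the polynomial of Assumption~\ref{ass:q} for its minor. Since $x_A$ is in the relative interior of the base polytope of that minor, we can rescale the variables to get a random base $B_A$ with marginals $x_A$ and a stable generating polynomial. We declare $A$ absorbed and add an independent copy of $B_A$ to $B$. No sample is drawn at this point.

\begin{algorithm}[ht]
\caption{\textsc{Walk and Absorb} (\wa).}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $\M$, a point $x$ of the base polytope, and $t\in[0,(1-\eta)/\kappa]^n$.
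\WHILE{some element is unabsorbed}
\IF{some unabsorbed block has at most $q$ elements}
\STATE Absorb that block.
\ELSE
\STATE Take a walk step with penalty $g_\kappa$.
\ENDIF
\ENDWHILE
\STATE \textbf{return} a base $B$ drawn with probability proportional to $\nu(B)\det(I+K_B)$.
\end{algorithmic}
\end{algorithm}

\subsection{Properties and correctness of \wa}

For later use, we allow the walk to charge a constant price $\beta\ge0$ for leverage. In \wa{} the price is zero.

\begin{lemma}[Walk]\label{lem:walk}
Any sequence of walk steps and clean-ups has polynomial length, and it decreases $G_g-\beta|\mu|$ by at most a negligible amount.
\end{lemma}

\begin{lemma}[Existence of a good direction]\label{lem:count}
Suppose that $Z$ is stable. A good direction exists, and can be computed from $C$, whenever the directions of the face on unabsorbed elements form a nonzero space of dimension at least
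\[
\sum_{i\text{ live}}\Big(\mu_i+\frac1{g''(\mu_i)-1/\mu_i}\Big).
\]
\end{lemma}
For $g=g_\kappa$, every term of this sum equals $1/\kappa=q/(q+1)$. This is the fraction of dimensions that is left free by blocks of size $q+1$.

\begin{lemma}[Absorption]\label{lem:absorb}
Absorbing a block keeps $Z$ stable and does not decrease $G_{g_\kappa}$.
\end{lemma}

\begin{lemma}[Sampling]\label{lem:sample}
Suppose that $\|K\|\le R$ for a constant $R$. In every state of \wa, the following laws can be sampled in polynomial time, up to negligible total variation distance: the law proportional to $\nu(B)\det(I+K_B)$, and the law proportional to $Z_Tw^T$ for any given $w>0$.
\end{lemma}
Lemmas \ref{lem:relax} to \ref{lem:sample} are proved in Appendices \ref{app:relax} to \ref{app:sample}.

\subsection{Approximation bound for \wa}

\begin{theorem}[Rounding a bounded kernel]\label{thm:wa}
Suppose that Assumption~\ref{ass:q} holds and that $I/\poly\preceq K\preceq RI$ for a constant $R$. Then \wa{} runs in polynomial time and returns a base $B$ such that, up to a negligible error,
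\[
\E f(B)\ \ge\ h_K(t\circ x)+\sum_i\big(g_\kappa(t_ix_i)-x_ig_\kappa(t_i)\big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:wa}. By \eqref{eq:start} and Lemma~\ref{lem:relax}, rounding a solution of \eqref{eq:relax} gives the ratio $\rho_\kappa-O(\eta)$ for bounded kernels. Appendix~\ref{app:const} evaluates the constants.

\begin{proposition}\label{prop:const}
The constant $\rho_1$ is given by the formula in the abstract. Moreover, $\rho_\kappa\ge\rho_1/\kappa$ and $\rho_{7/6}>0.74$.
\end{proposition}

\subsection{Hardness of approximation}

\begin{theorem}\label{thm:hard}
Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves the ratio $\rho_1+\varepsilon$ in expectation, even for uniform matroids.
\end{theorem}
The reduction, given in Appendix~\ref{app:hard}, produces vectors of equal length in $\R^k$. If the Label Cover instance is satisfiable, some $k$ of them are orthogonal. Otherwise, no $k$ of them are noticeably more informative than random vectors.

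\section{Removing the dependence on the signal-to-noise ratio}\label{sec:split}

The exponent in the running time of \wa{} grows with $\|K\|$. Three lemmas remove this dependence. They are proved in Appendix~\ref{app:B}.

\medskip\noindent\textbf{Sparsification:} If only integral elements are absorbed, then $Z$ is a single determinant and no sampling is needed. A slightly stronger penalty then reduces the fractional support to the order of the effective dimension.

\begin{lemma}\label{lem:sparse}
Suppose that $g''(s)\ge1/s+c/\sqrt s$ for some $c\in(0,1]$. Without absorbing any block, the walk reaches a state with at most $16|\mu|/c^2$ fractional coordinates, where $\mu$ is the leverage vector of that state.
\end{lemma}

\noindent\textbf{Coarse rounding:} A very informative experiment can afford a constant additive loss. At that price the walk can be continued all the way to a vertex.

\begin{lemma}\label{lem:coarse}
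Let $K\succeq I/\poly$, and let $\beta\ge0$ be a constant. In polynomial time we can find an independent set $S$ with the following property. For every random set $U$ whose marginals lie in $P(\M)$, up to a negligible error,
\[
f(S)-\beta|S|\ \ge\ (1-\eta)\,\E\log\det K_U-(\beta+25)\,\E|U| .
\]
\end{lemma}

\noindent\textbf{Splitting the kernel:} The next lemma divides the fractional value into two parts. It also shows that solutions for the two parts can be merged.

\begin{lemma}\label{lem:split}
Consider an instance with $n$ elements. Let $\mu\in P(\M)$, with $K$ positive definite on the support of $\mu$, and let $\Lambda_0\ge1$. In polynomial time we can find $\Lambda\in[\Lambda_0,2^{\lceil2/\eta\rceil}\Lambda_0]$ and a kernel $K'$ with $e^{-\Lambda}I\preceq K'\preceq2e^{2\Lambda}I$ such that the following hold, where $\Delta=2\eta\,\OPT+n\Lambda e^{-\Lambda}$.
\begin{enumerate}
\item[(i)] There is a random set $U$ with marginals at most $\mu$ such that $\Lambda\,\E|U|\le\Delta$ and
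\[h_K(\mu)\le h_{K'}(\mu)+\E\log\det K_U+3\Delta .\]
\item[(ii)] Let $S_1$ and $S_2$ be independent, and let $S$ be a maximal independent set with $S_1\subseteq S\subseteq S_1\cup S_2$. Then
\[f_K(S)\ge f_K(S_1)-6\Lambda|S_1|+f_{K'}(S_2)-\Delta .\]
\end{enumerate}
\end{lemma}

\subsection{\was{} and its approximation ratio}

Fix $\Lambda_0\ge1$ such that $1072\,\Lambda e^{-\Lambda}\le\eta^3$ for all $\Lambda\ge\Lambda_0$.

\begin{algorithm}[ht]
\caption{\was.}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K,\M,q,\eta$.
\STATE Solve \eqref{eq:relax}, and put $t_i=\mu_i/x_i$ (zero if $x_i=0$).
\STATE Apply Lemma~\ref{lem:sparse} with penalty $g(s)=g_\kappa(s)+\frac43\eta s^{3/2}$ and price $\eta$.
\STATE Put $S_0=\{i:x_i=1\}$. Contract $S_0$, condition the kernel on $S_0$, and keep only the fractional elements.
\STATE Compute $\Lambda$ and $K'$ for this residual instance by Lemma~\ref{lem:split}.
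\STATE Compute $S_1$ by Lemma~\ref{lem:coarse} on its live elements, with $\beta=6\Lambda$.
\STATE Compute $S_2$ by running \wa{} on $K'$ and the residual matroid, from the current $(x,t)$.
\STATE \textbf{return} $S_0\cup S$, with $S$ as in Lemma~\ref{lem:split}(ii).
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation ratio]\label{thm:main}
Fix $q$ and $\varepsilon>0$, and let $\eta$ be a small enough constant. For every positive semidefinite $K$ and every matroid that satisfies Assumption~\ref{ass:q}, \was{} runs in polynomial time. It returns an independent set of expected value at least $(\rho_{1+1/q}-\varepsilon)\OPT$.
\end{theorem}

We take $q=6$ for general matroids and $q$ large for real-representable ones. Proposition~\ref{prop:const} and Theorem~\ref{thm:hard} then give the following corollary, summarized in Table~\ref{tab}.

\begin{corollary}\label{cor:main}
Information gain has a randomized polynomial-time $0.74$-approximation under every matroid constraint. For real-representable matroids and any fixed $\varepsilon>0$, the ratio $\rho_1-\varepsilon$ is achievable, and the ratio $\rho_1+\varepsilon$ is not unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
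\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Matroid} & \textbf{Continuous greedy} \cite{ccpv} & \was & \textbf{Hardness}\\
\hline
Real-representable & $1-1/e\approx0.632$ & $\rho_1-\varepsilon\approx0.786$ & $\rho_1+\varepsilon$\\
Arbitrary & $1-1/e\approx0.632$ & $0.74$ & $\rho_1+\varepsilon$\\
\hline
\end{tabular}
\caption{Approximation ratios for information gain.}\label{tab}
\end{table}

\begin{remark}[The gap for general matroids]
We do not determine the threshold for arbitrary matroids. The obstacle is a small block, such as the Fano matroid, whose bases are not the support of any stable polynomial. We cannot absorb such a block, so the penalty must be strong enough to walk through it.
\end{remark}

\section{Conclusion and Future Work}

Information gain is strictly easier to maximize than a general monotone submodular function, under every matroid constraint. For real-representable matroids its approximation threshold is $\rho_1\approx0.786$.

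\textbf{Future Work.} It remains open whether $\rho_1$ is the threshold for all matroids. In addition, the exponent of our running time grows very quickly as $\varepsilon$ decreases, so the algorithm is not practical. It would be useful to obtain the same ratios with an exponent that does not depend on $\varepsilon$.

\begin{thebibliography}{99}\small
\bibitem{aasv} Y.~Alimohammadi, N.~Anari, K.~Shiragur and T.-D.~Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. \emph{STOC}, 2021.
\bibitem{ao} N.~Anari and S.~Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. \emph{STOC}, 2017.
\bibitem{aov} N.~Anari, S.~Oveis Gharan and C.~Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. \emph{FOCS}, 2018.
\bibitem{asano} T.~Asano. Theorems on the partition functions of the Heisenberg ferromagnets. \emph{J.\ Phys.\ Soc.\ Japan}, 1970.
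\bibitem{bf} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl.\ Math.}, 1981.
\bibitem{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J.\ Comput.}, 2011.
\bibitem{cv} K.~Chaloner and I.~Verdinelli. Bayesian experimental design: a review. \emph{Statist.\ Sci.}, 1995.
\bibitem{cosw} Y.-B.~Choe, J.~Oxley, A.~Sokal and D.~Wagner. Homogeneous multivariate polynomials with the half-plane property. \emph{Adv.\ Appl.\ Math.}, 2004.
\bibitem{cm} A.~\c{C}ivril and M.~Magdon-Ismail. Exponential inapproximability of selecting a maximum volume sub-matrix. \emph{Algorithmica}, 2013.
\bibitem{dlm} M.~Derezi\'nski, F.~Liang and M.~Mahoney. Bayesian experimental design using regularized determinantal point processes. \emph{AISTATS}, 2020.
\bibitem{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J.\ ACM}, 1998.
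\bibitem{gurvits} L.~Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron.\ J.\ Combin.}, 2008.
\bibitem{hinkkanen} A.~Hinkkanen. Schur products of certain polynomials. \emph{Contemp.\ Math.}\ 211, 1997.
\bibitem{kg} A.~Krause and C.~Guestrin. Near-optimal nonmyopic value of information in graphical models. \emph{UAI}, 2005.
\bibitem{ddf} Y.~Li, M.~Fampa, J.~Lee, F.~Qiu, W.~Xie and R.~Yao. D-optimal data fusion: exact and approximation algorithms. arXiv:2208.03589, 2022.
\bibitem{lindley} D.~Lindley. On a measure of the information provided by an experiment. \emph{Ann.\ Math.\ Statist.}, 1956.
\bibitem{mnst} V.~Madan, A.~Nikolov, M.~Singh and U.~Tantipongpipat. Maximizing determinants under matroid constraints. \emph{FOCS}, 2020.
\bibitem{meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
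\bibitem{nwf} G.~Nemhauser, L.~Wolsey and M.~Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math.\ Program.}, 1978.
\bibitem{nikolov} A.~Nikolov. Randomized rounding for the largest simplex problem. \emph{STOC}, 2015.
\bibitem{ns} A.~Nikolov and M.~Singh. Maximizing determinants under partition constraints. \emph{STOC}, 2016.
\bibitem{ohsaka} N.~Ohsaka. Some inapproximability results of MAP inference and exponentiated determinantal point processes. \emph{J.\ Artif.\ Intell.\ Res.}, 2022. arXiv:2109.00727.
\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J.\ Comput.}, 1998.
\bibitem{schrijver} A.~Schrijver. \emph{Combinatorial Optimization}. Springer, 2003.
\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem{bethe} D.~Straszak and N.~Vishnoi. Belief propagation, Bethe approximation and polynomials. \emph{IEEE Trans.\ Inform.\ Theory}, 2019.
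\bibitem{sv} Y.~Sun and J.~Vondr\'ak. Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407, 2026.
\bibitem{svw} M.~Sviridenko, J.~Vondr\'ak and J.~Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Math.\ Oper.\ Res.}, 2017.
\bibitem{vs} S.~Verd\'u and S.~Shamai. Spectral efficiency of CDMA with random spreading. \emph{IEEE Trans.\ Inform.\ Theory}, 1999.
\bibitem{wagner} D.~Wagner. Multivariate stable polynomials: theory and applications. \emph{Bull.\ Amer.\ Math.\ Soc.}, 2011.
\bibitem{iter} Iterative rounding for determinant maximization and real stable polynomials. arXiv:2612.11506, 2026.
\bibitem{e2d} An $e^{2d}$-approximation algorithm for determinant maximization under matroid constraints. arXiv:2612.36209, 2026.
\end{thebibliography}

\appendix
\section{Proof of results in Section \ref{sec:wa}}

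\subsection{Proof of Lemma \ref{lem:relax}.}\label{app:relax}

Let $O$ be an optimal base, and let $K_O=\sum_j\lambda_jv_jv_j^\top$ be a spectral decomposition. The maximizer $\tau_j^*$ in $J_\kappa(\lambda_j)$ solves
\begin{equation}\label{eq:foc}
\tau=\lambda_j(1-\tau)(1-\kappa\tau),
\end{equation}
so $\tau_j^*\le\lambda_j/(1+\lambda_j)\le\log(1+\lambda_j)$. Put $\tau_j=(1-\eta)\tau_j^*$, $x=1_O$, and $\mu_i=\sum_j\tau_jv_j(i)^2$ for $i\in O$. This point is feasible.

Let $W=\diag(e^{u_i})_{i\in O}$, and let $V_A$ be the matrix with columns $v_j$, $j\in A$. Expanding in principal minors gives
\[
\det(I+K_OW)=\sum_A\lambda^A\det(V_A^\top WV_A).
\]
Operator concavity of the logarithm gives $\log\det(V_A^\top WV_A)\ge\sum_{j\in A}\sum_iv_j(i)^2u_i$. Let $A$ contain each $j$ independently with probability $\tau_j$. The Gibbs variational inequality yields
\[
\log\det(I+K_OW)\ge\sum_j\big(\tau_j\log\lambda_j+H(\tau_j)\big)+\langle\mu,u\rangle .
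\]
The matrix $(v_j(i)^2)$ is doubly stochastic, so $\sum_i\psi_\kappa(\mu_i)\le\sum_j\psi_\kappa(\tau_j)$ and $|\mu|=\sum_j\tau_j\le\OPT$. The function maximized in $J_\kappa$ is concave and vanishes at zero. The objective of \eqref{eq:relax} is therefore at least
\[
(1-\eta)\sum_jJ_\kappa(\lambda_j)-3\eta\,\OPT\ge(\rho_\kappa-4\eta)\OPT .\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:walk}.}\label{app:walk}

Let $\sigma>0$ be negligible, and put $\Psi=G_g-\beta|\mu|+\sigma\|x\|^2$.

\step{Step 1: Clean-up.}
Absorbing an element with $x_i=1$ fixes $u_i=0$ in the infimum \eqref{eq:h} and removes a penalty term that equals zero. So $\Psi$ does not decrease. An element with $x_i=0$ plays no role in $\Psi$.

Making $i$ idle removes a nonpositive penalty term and decreases $|\mu|$. Also $Z(w)\le(1+K_{ii}w_i)\,Z(w)|_{w_i=0}$. The choice $w_i=\mu_i/(1+K_{ii})$ shows that $h_Z$ decreases by at most $\mu_i+\mu_i\log((1+K_{ii})/\mu_i)$. This is negligible because $\mu_i<\zeta$, and it happens at most $n$ times.

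\step{Step 2: One walk step.}
Let $p$ be the Gibbs law, with field $u$, and let $\delta$ and $y$ be as in Definition~\ref{def:good}. For $|s|\,\|y\|_1\le1/2$, put
\[
p_s(T)=p(T)\big(1+s\langle y,1_T-\mu\rangle\big).
\]
This is a probability law with marginals $\mu+sCy=t\circ(x+s\delta)$. Using it in the maximum \eqref{eq:h} gives
\[
h_Z(\mu+sCy)\ge h_Z(\mu)-s\langle u,Cy\rangle-\mathrm{KL}(p_s\|p).
\]
Since $(1+z)\log(1+z)\le z+z^2/2+|z|^3$ for $|z|\le1/2$, we have
\[
\mathrm{KL}(p_s\|p)\le\tfrac12s^2\,y^\top Cy+|s|^3\|y\|_1^3 .
\]
Now expand the penalty to second order for $|s|\le\zeta/2$. Its quadratic term is $\frac12s^2\sum_ig''(\mu_i)t_i^2\delta_i^2$, which is at least $\frac12s^2y^\top Cy$. As long as $x+s\delta$ is in the face, it follows that
\[
\Psi(x+s\delta)\ge\Psi(x)+bs+\sigma s^2-\poly\cdot|s|^3 ,
\]
where $b$ is the sum of the first-order coefficients. The walk step chooses the sign of $s$ so that $bs\ge0$. It moves until $|s|=s_0$ or until it reaches the boundary of the face. For a small enough $s_0=\sigma/\poly$, it increases $\Psi$ by at least $\sigma s^2/2$.

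\step{Step 3: The number of steps.}
Adding a live element $i$ to $T$ multiplies $Z_T$ by a factor between $1/\poly$ and $K_{ii}$. This is because every conditional kernel on the live elements is at least $I/\poly$ and at most $K$. Hence $|\log Z_T|\le\poly$ and $|\Psi|\le\poly$. A step of length $s_0$ gains $\sigma s_0^2/2$, and a shorter step lowers the dimension of the face. So there are polynomially many steps. Removing the term $\sigma\|x\|^2$ costs at most $\sigma n$.

\step{Step 4: Finite precision.}
The bounds on $Z_T$ have two further consequences. First, the field $u$ has polynomially bounded entries. Second, changing $\mu$ by $\xi$ in $\ell_1$ changes $h_Z(\mu)$ by at most $\poly\cdot\sqrt\xi$. Indeed, the marginals of a law in \eqref{eq:h} can be corrected within total variation distance $\xi$.

The function minimized in \eqref{eq:h} is smooth and convex. Its gradient and Hessian are given by first and second moments of a Gibbs law. These moments are explicit when $B$ is deterministic, and otherwise we estimate them by Lemma~\ref{lem:sample}. For any $\xi=1/\poly$, gradient descent therefore finds a Gibbs law whose marginals are within $\xi$ of $\mu$, and we know its covariance to within $\xi$. We use this law in place of $p$.

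Good directions are computed below from the eigenvectors whose eigenvalue is at least $1$. We relax this threshold to $1-\poly\cdot\xi$, which preserves the dimension counts by Weyl's inequality. Each step then loses at most a further $\poly\cdot\sqrt\xi$. We choose $\xi$ after $\zeta$, $\sigma$ and $s_0$, so that this loss is negligible compared with $\sigma s_0^2$. \qed

\subsection{Proof of Lemma \ref{lem:count}.}\label{app:count}

If no element is live, every direction is good. Otherwise let $D=\diag(1/g''(\mu_i))$, and let $Y$ be the span of the solutions of $Cy=\lambda Dy$ with $\lambda\ge1$. Every $y\in Y$ satisfies
\begin{equation}\label{eq:Y}
y^\top Dy\le y^\top Cy\le(Cy)^\top D^{-1}(Cy).
\end{equation}
Since $D\succeq I/\poly$, a unit direction $\delta$ of the face is good as soon as $t\circ\delta\in CY$. This imposes $\operatorname{codim}Y$ linear conditions on $\delta$. By Sylvester's law of inertia, $\operatorname{codim}Y$ is the number of negative eigenvalues of $C-D$.

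At $w=e^u$, the matrix $N=\diag(\mu)-C$ has entries $-w_iw_j\partial_i\partial_j\log Z$. Thus $N\succeq0$ by (F1), and $N_{ii}=\mu_i^2$. Put $F=\diag(\mu)-D\succ0$, so that $C-D=F-N$. The negative eigenvalues of $F-N$ correspond to the eigenvalues above $1$ of the positive semidefinite matrix $F^{-1/2}NF^{-1/2}$. Their number is strictly less than the trace of that matrix, which is
\[
\sum_{i\text{ live}}\frac{\mu_i^2}{\mu_i-1/g''(\mu_i)}=\sum_{i\text{ live}}\Big(\mu_i+\frac1{g''(\mu_i)-1/\mu_i}\Big).
\]
So there are fewer linear conditions than dimensions, and a nonzero solution exists. \qed

\subsection{Proof of Lemma \ref{lem:absorb}.}

Let $A'$ be the set of live elements of the block $A$, and put $Q(z)=\E\prod_{i\in B_A\cap A'}(1+z_i)$. This polynomial is stable by (F1), and its coefficients are $Q_T=\Pr(T\subseteq B_A)$. Write $Z=\sum_{T\subseteq A'}Z^{(T)}(w')\,w^T$, where $w'$ denotes the other live variables. The polynomial after absorption is
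\[
Z'(w')=\sum_{T\subseteq A'}Q_T\,Z^{(T)}(w')=Q(\partial)Z\big|_{w_{A'}=0},
\]
which is stable by (F1). By Jensen's inequality, for $z>0$,
\[
\log Q(z)\ge\sum_{i\in A'}x_i\log(1+z_i)\ge\sum_{i\in A'}x_i\big(t_i\log z_i+H(t_i)\big).
\]
Hence $h_Q(\mu_{A'})\ge\sum_{i\in A'}x_iH(t_i)$. Apply (F2) in the variables of $A'$ for each fixed $w'>0$, and then take the infimum in \eqref{eq:h} over $w'$. This gives
\[
h_{Z'}(\mu)\ge h_Z(\mu)+\sum_{i\in A'}\big(x_iH(t_i)-H(\mu_i)\big).
\]
Finally, $g_\kappa+H=\psi_\kappa-\psi_1$ is convex and vanishes at zero. Therefore $x_iH(t_i)-H(\mu_i)\ge g_\kappa(\mu_i)-x_ig_\kappa(t_i)$, which proves the lemma. If the marginals of $B_A$ are matched only up to a negligible error, the same computation loses a negligible amount, since $\zeta\le\mu_i\le(1-\eta)x_i$ on $A'$. \qed

\subsection{Proof of Lemma \ref{lem:sample}.}\label{app:sample}

On the absorbed elements, write $I+K=c(I+rX)$, where $c=1+R/2$, $r=R/(R+2)$ and $\|X\|\le1$. Fix $r'\in(r,1)$ and a complex vector $y$ with all $|\arg y_i|<\arccos r'$. Put
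\[
a(z)=\det(I+X\diag(z)),\qquad b(z)=\sum_B\nu(B)\prod_{i\in B}y_i(1+rz_i).
\]
The polynomial $a$ has no zeros in the open unit polydisc.

The generating polynomial of $\nu$ is homogeneous and stable. So it has no zero with all variables in the open right half-plane. If $|z_i|<r'/r$, then $|\arg(1+rz_i)|<\arcsin r'$, and $y_i(1+rz_i)$ lies in that half-plane. Thus $b$ has no zeros in the open polydisc of radius $r'/r>1$.

By (F3), after rescaling, the coefficientwise product of $a$ and $b$ is nonzero at $z=(1,\dots,1)$. Its value there is
\[
\sum_B\nu(B)\,y^B\sum_{T\subseteq B}r^{|T|}\det X_T=c^{-k}\sum_B\nu(B)\det(I+K_B)\,y^B ,
\]
where $k$ is the common size of the sets $B$. Hence (F4) applies with $\vartheta=\arccos r'$. The weights are explicit, and the nonzero ones are within a factor $e^{\poly}$ of each other. So the walk of (F4) mixes in polynomial time from any set in the support of $\nu$.

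For the second law, put $V=I+\sum_iw_ia_ia_i^\top$ and $K^w_{ij}=a_i^\top V^{-1}a_j$. Then $0\preceq K^w\preceq K$ and $Z(w)=\det V\cdot\E_\nu\det(I+K^w_B)$. First sample $B$ in proportion to $\nu(B)\det(I+K_B^w)$, as above. Given $B$, the set $T$ is a determinantal point process with an explicit kernel, and it can be sampled directly. \qed

\subsection{Proof of Theorem \ref{thm:wa}.}\label{app:wa}

The polynomial $Z$ is stable throughout, by (F1) and Lemma~\ref{lem:absorb}. Suppose that $m>0$ elements are unabsorbed and that all their blocks have at least $q+1$ elements. Then the directions of the face on these elements have dimension at least $mq/(q+1)=m/\kappa$. The sum in Lemma~\ref{lem:count} is at most $m/\kappa$, so a good direction exists. By Lemmas \ref{lem:walk}, \ref{lem:absorb} and \ref{lem:sample}, the loop ends in polynomial time, with a negligible loss in $G_{g_\kappa}$.

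At the end no element is live, so $G_{g_\kappa}=\log\E_\nu e^{f(B)}$. Every set in the support of $\nu$ is a vertex of the final face, and hence a base of $\M$. The output law $\nu'\propto\nu e^f$ satisfies
\[
\E_{\nu'}f(B)=\log\E_\nu e^{f(B)}+\mathrm{KL}(\nu'\|\nu)\ge G_{g_\kappa}.
\]
The moment estimates fail with negligible probability. If the step bound is exceeded, we return an arbitrary base. Since $0\le f\le\poly$, this has a negligible effect on the expectation. \qed

\subsection{Proof of Proposition \ref{prop:const}.}\label{app:const}

For $\kappa=1$, substituting \eqref{eq:foc} gives $\lambda=\tau/(1-\tau)^2$ and $J_1(\lambda)=-2\log(1-\tau)-\tau$. This is the formula in the abstract. Next, $\psi_\kappa(\tau/\kappa)=\psi_1(\tau)/\kappa$ and $H(\tau/\kappa)\ge H(\tau)/\kappa$. Hence $J_\kappa\ge J_1/\kappa$.

Now let $\kappa=7/6$ and $\rho=0.74$. We check $J_\kappa(\lambda)\ge\rho\log(1+\lambda)$ in three ranges.

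\textbf{Case 1: $\lambda\le5$.} Put $p=\lambda/(1+\lambda)\le5/6$, so that $\log(1+\lambda)=p\log\lambda+H(p)$. The choice $\tau=\rho p$ gives
\[
\frac{J_\kappa(\lambda)-\rho\log(1+\lambda)}{\rho p}\ \ge\ \log\frac1\rho+\sum_{j\ge1}\frac{1-\rho^j-(\kappa\rho)^j}{j(j+1)}\,p^j .
\]
The terms with $j\ge4$ are positive. The first three sum to at least $-0.29$, and $\log(1/\rho)>0.30$.

\textbf{Case 2: $5\le\lambda\le12$.} The choice $\tau=0.65$ gives $J_\kappa(\lambda)\ge0.65\log\lambda+0.291$. This exceeds $\rho\log(1+\lambda)$ at both endpoints, and $\log(1+\lambda)$ is convex in $\log\lambda$.

\textbf{Case 3: $\lambda\ge12$.} The choice $\tau=0.75$ gives $J_\kappa(\lambda)\ge0.75\log\lambda+0.035$. At $\lambda=12$ this is more than $1.8986$, while $\rho\log13<1.8981$. The difference increases with $\lambda$.

All these comparisons are strict, so they also hold for a constant slightly above $0.74$. \qed

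\subsection{Proof of Theorem \ref{thm:hard}.}\label{app:hard}

The notation in this subsection is local, and $\psi=\psi_1$. Fix a rational $L>0$ and $\varepsilon>0$. We give a randomized reduction to instances with the constraint $|S|\le k$. In the yes case $\OPT\ge k\log(1+L)$. In the no case, with high probability, $\OPT\le k(J_1(L)+3\varepsilon)$. The theorem follows by taking $L$ near the infimum that defines $\rho_1$.

A Label Cover instance is a simple $D$-regular bipartite graph $(X,Y,E)$ with a map $\pi_c:[R]\to[R]$ for each edge $c=(v,o)$. A labeling satisfies $c$ if $\pi_c$ maps the label of $v$ to the label of $o$. For every $\delta>0$ there are constants $D$ and $R$ for which it is NP-hard to distinguish two cases: all edges can be satisfied, or at most a $\delta$ fraction can be satisfied \cite{raz,feige}. Both sides can be given the same degree by replicating vertices.

\step{Step 1: Construction and completeness.}
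Let $m$ be a large constant, and put $N=Dm$ and $k=m|E|=N|Y|$. Each $o\in Y$ owns $N$ coordinates of $\R^k$. Draw independent Haar matrices in $SO(N)$:
\begin{itemize}
\item $O_{ob}$ for $o\in Y$ and $b\in[R]$, with columns indexed by the pairs $(c,i)$, where $c\ni o$ and $i\in[m]$;
\item $Q_{va}$ for $v\in X$ and $a\in[R]$, with rows indexed by the pairs $(c,i)$, where $c\ni v$ and $i\in[m]$.
\end{itemize}
Define a $k\times N$ matrix $W_{va}$ as follows. For $c=(v,o)$, its column $(c,i)$ is column $(c,i)$ of $O_{o\,\pi_c(a)}$, placed in the coordinates of $o$. These columns are orthonormal. The experiments are the $Rk$ columns of the matrices $\sqrt L\,W_{va}Q_{va}$.

Suppose that a labeling $\ell$ satisfies all edges. Then the matrices $W_{v\ell(v)}$ together contain each column of $\bigoplus_oO_{o\ell(o)}$ exactly once. The corresponding $k$ experiments are orthogonal and have value $k\log(1+L)$.

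\step{Step 2: The expected determinant of a fixed set.}
Fix a set $S$ of $k$ experiments, with $Nr_{va}$ of them from the pair $(v,a)$. In Steps 2 and 3 we let the matrices be Haar on the full group $O(N)$. Write $(n)_j=n(n-1)\cdots(n-j+1)$. If $F$ consists of $j$ columns of a Haar matrix and $P$ is a fixed projection of rank $n$, then the Cauchy--Binet formula and symmetry give
\begin{equation}\label{eq:haar}
\E\det(F^\top PF)=(n)_j/(N)_j .
\end{equation}
Let $W$ be the concatenation of the $W_{va}$, and let $Q$ be block diagonal with blocks $Q_{va}$. Then
\[
e^{f(S)}=\sum_{T\subseteq S}L^{|T|}\sum_{A,A'}\det Q_{A,T}\,\det Q_{A',T}\,\det(W^\top W)_{A,A'} .
\]
The terms with $A\ne A'$ have mean zero, because the rows of $Q$ can change sign independently.

Group the sets $A$ by the number $my_{ca}$ of their rows that belong to the edge $c$ and the left label $a$. Put
\[
\alpha_{va}=\frac1D\sum_{c\ni v}y_{ca},\qquad
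\gamma_{cb}=\sum_{a:\,\pi_c(a)=b}y_{ca},\qquad
\beta_{ob}=\frac1D\sum_{c\ni o}\gamma_{cb},\qquad
\omega_o=\sum_b\beta_{ob}.
\]
Then
\begin{equation}\label{eq:exact}
\E e^{f(S)}=\sum_yL^{m\sum y}\cdot\prod_{v,a}\frac{(Nr_{va})_{N\alpha_{va}}}{(N)_{N\alpha_{va}}}\cdot\frac{\prod_{c,b}(m)_{m\gamma_{cb}}}{\prod_{c,a}(my_{ca})!}\cdot\prod_o\frac{(N)_{N\omega_o}}{\prod_b(N)_{N\beta_{ob}}},
\end{equation}
where the sum is over those $y$ with $\alpha\le r$, $\gamma\le1$ and $\omega\le1$. The first product is $\sum_T\E(\det Q_{A,T})^2$, by \eqref{eq:haar}. The middle factor counts the sets $A$ that use no column of any $O_{ob}$ twice; the other sets contribute zero. The last product is $\E\det(W^\top W)_{A,A}$. It follows from \eqref{eq:haar} by adding the columns of one matrix $O_{ob}$ at a time.

\step{Step 3: Bounding the terms in the no case.}
We have $\log(n)_j=j\log n-n\psi(j/n)+O(\log(n+2))$ and $\log j!\ge j\log(j/e)$. Up to $O(R|E|\log N)$, the logarithm of a term of \eqref{eq:exact} is therefore at most $m$ times
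\begin{gather*}
\sum_{c=(v,o),\,a}y_{ca}\log\frac{eLr_{va}}{y_{ca}}-D\sum_{v,a}r_{va}\,\psi\Big(\frac{\alpha_{va}}{r_{va}}\Big)-D\sum_o\psi(\omega_o)+\Gamma,\\
\text{where}\qquad\Gamma=D\sum_{v,a}\psi(\alpha_{va})+D\sum_{o,b}\psi(\beta_{ob})-\sum_{c,b}\psi(\gamma_{cb}).
\end{gather*}
Put $\tau=\sum y/|E|\le1$, and note that $D\sum r_{va}=|E|$. By Jensen's inequality, the first three sums contribute at most
\[
|E|\big(\tau\log(eL/\tau)-2\psi(\tau)\big)=|E|\big(\tau\log L+H(\tau)-\psi(\tau)\big)\le|E|\,J_1(L).
\]

To bound $\Gamma$, fix $\xi\in(0,1)$. Call $(v,a)$ \emph{heavy} if $\alpha_{va}\ge\xi$, and call $(o,b)$ heavy if $\beta_{ob}\ge\xi$. The other pairs are \emph{light}. The function $\psi$ is convex and superadditive, and $\psi(s)\le s^2$.
\begin{itemize}
\item A light pair contributes at most $\xi D\alpha_{va}$ or $\xi D\beta_{ob}$.
\item A heavy pair $(o,b)$ contributes at most $\sum_{c\ni o}\psi(\gamma_{cb})$. This cancels the terms $\psi(\gamma_{cb})$ with $(o,b)$ heavy.
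\item For a heavy pair $(v,a)$, write $\alpha_{va}=\alpha'+\alpha''$, where $\alpha''$ comes from the edges whose pair $(o,\pi_c(a))$ is heavy. Then $D\psi(\alpha')\le\sum_c\psi(y_{ca})$, summed over the remaining edges. By superadditivity, these terms are covered in total by the terms $\psi(\gamma_{cb})$ with $(o,b)$ light. Moreover,
\[
\psi(\alpha_{va})-\psi(\alpha')\le\psi(1)-\psi(1-\alpha'')=\alpha''\log(e/\alpha'')\le2\alpha''\log(1/\xi)+\xi^2,
\]
and $\xi^2\le\xi\alpha_{va}$.
\end{itemize}
Hence $\Gamma\le2\xi|E|+2\log(1/\xi)\,y^*$, where $y^*$ is the sum of $y_{ca}$ over those $(c,a)$ for which both $(v,a)$ and $(o,\pi_c(a))$ are heavy.

Each right vertex has at most $1/\xi$ heavy labels, so each edge contributes at most $1/\xi$ to $y^*$. The left vertices have at most $1/\xi$ heavy labels on average. So at most a $\sqrt\delta/\xi$ fraction of them have more than $1/\sqrt\delta$ heavy labels. Give every vertex a uniformly random heavy label. A contributing edge at any of the other left vertices is satisfied with probability at least $\xi\sqrt\delta$. By soundness, such edges form at most a $\sqrt\delta/\xi$ fraction of $E$. Therefore $y^*\le2\sqrt\delta\,|E|/\xi^2$.

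Choose $\xi$, and then $\delta$, so that $\Gamma\le\varepsilon|E|$. The sum \eqref{eq:exact} has at most $(m+1)^{R|E|}$ terms. Conditioning all $2R|X|$ matrices to lie in $SO(N)$ multiplies the expectation by at most $2^{2R|X|}$. For large $m$, the construction of Step 1 therefore satisfies
\[
\E f(S)\le\log\E e^{f(S)}\le k(J_1(L)+2\varepsilon).
\]

\step{Step 4: All sets at once.}
On matrices with $k$ rows, the map $A\mapsto\log\det(I+LAA^\top)$ is $\sqrt{Lk}$-Lipschitz in Frobenius norm, since its gradient has operator norm at most $\sqrt L$. Each $W_{va}$ is an isometry, and each column of an $O_{ob}$ occurs at most $R$ times in $W$. Thus $f(S)$ is a Lipschitz function of the Haar matrices, with constant $\ell_0=\sqrt{Lk(R+1)}$ for the $\ell_2$-sum of Frobenius norms.

Such a function of independent Haar matrices in $SO(N)$ exceeds its mean by $s$ with probability at most $\exp(-(N-2)s^2/(24\ell_0^2))$ \cite[Theorem 5.17]{meckes}. For $s=\varepsilon k$ and a large enough constant $m$, this is at most $4^{-Rk}$. A union bound over the at most $2^{Rk}$ sets $S$ proves soundness. By the same Lipschitz bound, it is enough to generate the vectors to inverse polynomial accuracy. \qed

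\section{Proof of results in Section \ref{sec:split}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:sparse}.}

Walk for as long as Lemma~\ref{lem:count} applies, and let $m$ be the final number of fractional coordinates. The face has dimension at least $m/2$. If $m>0$, the hypothesis of that lemma fails, so
\[
\frac m2<\sum_{i\text{ live}}\Big(\mu_i+\frac{\sqrt{\mu_i}}c\Big)\le\frac2c\sqrt{m|\mu|} .
\]
Hence $m\le16|\mu|/c^2$. \qed

\subsection{Proof of Lemma \ref{lem:coarse}.}

Put $\theta=1-\eta$, and start with all $t_i=\theta$. We omit negligible errors.

\step{Step 1: A sparse starting point.}
Let $x^U$ be the vector of marginals of $U$. By concavity of $\log\det$,
\[
\log\det\big(I+K\diag(x^U\circ e^u)\big)\ge\E\log\det\big(I+K\diag(1_U\circ e^u)\big)\ge\theta\,\E\big[\log\det K_U+\langle u,1_U\rangle\big].
\]
The last inequality holds because the log-determinant is nonnegative and is at least the bracket. Hence $\Phi(x^U,\theta x^U)\ge\theta\,\E\log\det K_U$.

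Take the penalty $g(s)=s\log s+\frac43s^{3/2}$, for which $G_g\ge\Phi-\frac43|\mu|$, and the price $\beta'=\beta/\theta+23$. Start from a maximizer over $P(\M)$ of the concave function $\Phi(x,\theta x)-(\beta'+\frac43)\theta|x|$, and apply Lemma~\ref{lem:sparse} with $c=1$. The resulting state has at most $16|\mu|$ fractional coordinates. By Lemma~\ref{lem:walk}, it satisfies
\begin{equation}\label{eq:coarse}
h_Z(\mu)-\beta'|\mu|\ \ge\ G_g-\beta'|\mu|\ \ge\ \theta\,\E\log\det K_U-(\beta+25)\,\E|U| .
\end{equation}

Now switch to the penalty $-2H$ and the price $\beta/\theta$. Each penalty term is at least $-2\log2$, and $32\log2<23$. So $G_{-2H}-(\beta/\theta)|\mu|$ is at least the left side of \eqref{eq:coarse}. We show next that this penalty always admits a good direction, so that the walk ends at a vertex. There, $G_{-2H}-(\beta/\theta)|\mu|=f(S)-\beta|S|$, where $S$ is the set of non-idle elements with $x_i=1$. This will prove the lemma.

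\step{Step 2: Half of the eigenvalues are large.}
Let $A$ be a symmetric matrix with positive diagonal, nonpositive off-diagonal entries and nonnegative row sums. Let $D_A$ be half of its diagonal part. We claim that at least half of the eigenvalues of $Ay=\lambda D_Ay$ are at least $1$.

Take a maximum cut for the weights $-A_{ij}$. Every index has at most half of its weight on its own side. So $A-D_A$, restricted to the larger side, is diagonally dominant and hence positive semidefinite. The claim follows from the Courant--Fischer theorem.

\step{Step 3: A good direction.}
Here $B$ is deterministic. The Gibbs law is thus a determinantal point process with a marginal kernel $0\prec P\prec I$. We have $C_{ij}=-P_{ij}^2$ for $i\ne j$, and the row sums of $C$ are $(P-P^2)_{ii}>0$. For the penalty $-2H$, the matrix $D$ of Appendix~\ref{app:count} is $D_C$. By Step 2, $\operatorname{codim}Y$ is at most half the number of live elements.

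Let $m>0$ be the number of fractional coordinates. The face has dimension at least $m/2$, and $\operatorname{codim}Y\le m/2$. If some fractional element lies in no block, or is idle, then one of these inequalities is strict and a good direction exists.

Otherwise all $m$ elements are live, and every direction of the face has sum zero. Add an index $0$ to $C$ so that all row sums become zero. This gives a Laplacian $\widehat C$ of order $m+1$. By Step 2, the corresponding space $\widehat Y$ has dimension at least $(m+1)/2$, and so does $\widehat C\widehat Y$. The vectors $(\theta\delta,0)$, for $\delta$ a direction of the face, form a space of dimension at least $m/2$. Both spaces lie in the $m$-dimensional space of vectors with sum zero. So $\widehat C\hat y=(\theta\delta,0)$ for some $\hat y\in\widehat Y$ and some unit $\delta$.

Put $y_i=\hat y_i-\hat y_0$. Then $Cy=\theta\delta$, and \eqref{eq:Y} applied to $\widehat C$ gives
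\[
y^\top Cy=\hat y^\top\widehat C\hat y\le\theta^2\,\delta^\top D^{-1}\delta .
\]
The same inequality \eqref{eq:Y} bounds the live coordinates of $\hat y$ by $\poly$. The coordinate $\hat y_0$ is a weighted average of them, because $(\widehat C\hat y)_0=0$. Hence $\delta$ is good. \qed

\subsection{Proof of Lemma \ref{lem:split}.}

\step{Step 1: The threshold and the bounded kernel.}
Run the greedy algorithm, which repeatedly adds the feasible element with the largest gain in $f$. Its gains are nonincreasing and sum to at most $\OPT$. Let $m(\Lambda)$ be the number of gains above $\Lambda$, and put $\Lambda_j=2^j\Lambda_0$. Then
\[
\sum_{j\ge1}\frac{\Lambda_j}2\,m(\Lambda_j)\le\int_0^\infty m(s)\,ds\le\OPT .
\]
Choose $\Lambda$ among $\Lambda_1,\dots,\Lambda_{\lceil2/\eta\rceil}$ to minimize $\Lambda m(\Lambda)$, and put $m=m(\Lambda)$. Then $\Lambda m\le\eta\,\OPT$.

Let $F$ be the matroid closure of the first $m$ greedy elements. It has rank $m$, so $\sum_{i\in F}\mu_i\le m$. Let $\Pi_0$ be the projection orthogonal to the vectors of these $m$ elements. Given them, every $i\notin F$ has gain at most $\Lambda$, and hence $\|\Pi_0a_i\|^2\le e^\Lambda$.

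The matrix $\sum_{i\notin F}\Pi_0a_ia_i^\top\Pi_0$ therefore has at most $ne^{-\Lambda}$ eigenvalues above $e^{2\Lambda}$. Projecting out their eigenvectors as well gives a projection $\Pi$ of corank $\bar m\le m+ne^{-\Lambda}$. Put $b_i=\Pi a_i$ for $i\notin F$ and $b_i=0$ for $i\in F$. The Gram matrix $K^b$ of these vectors satisfies $K^b\preceq e^{2\Lambda}I$. Set $K'=K^b+e^{-\Lambda}I$.

\step{Step 2: Proof of (i).}
Draw $T$ from the maximizing law in \eqref{eq:h} for $h_K(\mu)$, and put $j=\min\{|T|,\ \bar m+|T\cap F|\}$. The matrices with columns $(a_i)_{i\in T}$ and $(b_i)_{i\in T}$ differ by a matrix of rank at most $j$. So $\lambda_{i+j}(K_T)\le\lambda_i(K_T')$ for all $i$. All eigenvalues of $K'_T$ are at least $e^{-\Lambda}$, and therefore
\[
\det K_T\le e^{\Lambda j}\det K'_T\prod_{i\le j}\lambda_i(K_T).
\]
The last product is at most the sum of the principal minors of $K_T$ of order $j$. Let $U\subseteq T$ index the largest of these minors. Since $\binom nj\le e^{\Lambda j}(1+e^{-\Lambda})^n$, we get
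\[
\log\det K_T\le\log\det K'_T+\log\det K_U+2\Lambda|U|+ne^{-\Lambda}.
\]
Moreover $\E|U|\le\bar m+m$, so $\Lambda\,\E|U|\le\Delta$. Take expectations, add the entropy of $T$, and use \eqref{eq:h} for $K'$. This proves (i).

\step{Step 3: Proof of (ii).}
Put $S'=S\setminus S_1\subseteq S_2$. By maximality $|S|\ge|S_2|$, so $|S_2\setminus S'|\le|S_1|$. We have $f_K(S)=f_K(S_1)+\log\det(I+\widetilde K)$, where $\widetilde K$ is the kernel of $S'$ conditioned on $S_1$. It differs from $K_{S'}$ by a matrix of rank at most $|S_1|$. Projecting or deleting vectors cannot increase singular values, so interlacing gives
\[
\lambda_i(\widetilde K)\ge\lambda_{i+|S_1|}(K_{S'})\ge\lambda_{i+|S_1|}(K^b_{S'})\ge\lambda_{i+2|S_1|}(K^b_{S_2}).
\]
Here eigenvalues beyond the order of a matrix are taken to be zero. Each of the $2|S_1|$ omitted eigenvalues contributes at most $\log(1+e^{2\Lambda})\le3\Lambda$ to $f_{K^b}(S_2)$. Finally, $f_{K^b}(S_2)\ge f_{K'}(S_2)-ne^{-\Lambda}$. \qed

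\subsection{Proof of Theorem \ref{thm:main}.}

We omit negligible errors. They total at most $\eta\,\OPT$, because $\OPT\ge1/\poly$.

\step{Step 1: After sparsification.}
The penalty in line 3 satisfies $g''(s)\ge1/s+\eta/\sqrt s$ and
\[
G_{g_\kappa}-\tfrac43\eta|\mu|\le G_g\le G_{g_\kappa}.
\]
By \eqref{eq:start} and Lemma~\ref{lem:relax}, initially $G_g-\eta|\mu|\ge(\rho_\kappa-4\eta)\OPT$. By Lemma~\ref{lem:walk}, this still holds after line 3.

From now on, let $(x,t,\mu)$ be the state after line 3, and let $K$ denote the residual kernel. Let $\Gamma$ be the sum of $g_\kappa(\mu_i)-x_ig_\kappa(t_i)$ over the live elements. Then
\begin{equation}\label{eq:after}
f(S_0)+h_K(\mu)+\Gamma-\eta|\mu|\ \ge\ (\rho_\kappa-4\eta)\OPT .
\end{equation}
The residual instance has optimum at most $\OPT$. By Lemma~\ref{lem:sparse}, it has at most $16|\mu|/\eta^2$ elements. The choice of $\Lambda_0$ therefore gives
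\begin{equation}\label{eq:Delta}
67\Delta\le134\,\eta\,\OPT+\eta|\mu| .
\end{equation}

\step{Step 2: Rounding the two parts.}
Put $X=f_K(S_1)-6\Lambda|S_1|$, and let $U$ be as in Lemma~\ref{lem:split}(i). Lemma~\ref{lem:coarse} gives $X\ge(1-\eta)\E\log\det K_U-31\Delta$. Since $X$ is at most the residual optimum and $\eta\le1/2$, it follows that
\[
\E\log\det K_U\le X+63\Delta .
\]
The residual matroid is a minor of $\M$, so it satisfies Assumption~\ref{ass:q}. The point $x$ lies in its base polytope, and $\|K'\|$ is bounded in terms of $\eta$ alone. Theorem~\ref{thm:wa} therefore applies. Line 7 takes polynomial time, and
\[
\E f_{K'}(S_2)\ge h_{K'}(\mu)+\Gamma .
\]

\step{Step 3: Merging.}
The two parts of Lemma~\ref{lem:split} now give
\[
\E f_K(S)\ \ge\ X+h_{K'}(\mu)+\Gamma-\Delta\ \ge\ h_K(\mu)+\Gamma-67\Delta .
\]
The set $S_0\cup S$ is independent in $\M$, and its value is at least $f(S_0)+f_K(S)$. By \eqref{eq:after} and \eqref{eq:Delta}, its expected value is at least $(\rho_\kappa-138\eta)\OPT$. The omitted errors and the normalization of Section~\ref{sec:prelim} cost a further $O(\eta)\OPT$. Taking $\eta$ to be a small multiple of $\varepsilon$ completes the proof. \qed

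\end{document}
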